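# Private Regression at the Minimax Rate in Polynomial Time by Annealing the Ridge Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression under $(\varepsilon,\delta)$-differential privacy when the design covariance is known only through a proxy. The decoupled ridge estimator of Wang and Banerjee (2026) has prediction risk $O(p/n+p^3\log(1/\delta)/(n\varepsilon)^2)$. The known lower bound is of order $p/n+p^2/(n\varepsilon)^2$. Existing efficient estimators miss it by logarithmic factors, and can miss it by polynomial factors for ill-conditioned designs. We attain it up to a constant, in polynomial time, when $p\ge\log n$ and the condition number, the signal norm and $1/\delta$ are polynomial in $n$. If $n\varepsilon^2/p\to\infty$, the risk is at most $(1+o(1))p/n$. The estimator samples from bounded, nonconcave versions of the least squares objective. A ridge penalty, annealed to zero, leads the sampler to a local mode, and a stable statistic of the sampler itself guarantees privacy on every data set.

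## 1. Introduction

A private estimator should lose as little accuracy as possible, and it should be computable. For linear regression with Gaussian covariates, each goal has been met at some expense to the other. This paper meets both when $\delta$ is an inverse polynomial in the sample size.

**Privacy and the risk metric.** Two data sets $Z,Z'$ of $n$ records $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ are neighbors if they differ in one record. An estimator is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr(\tilde\theta(Z)\in E)\le e^\varepsilon\Pr(\tilde\theta(Z')\in E)+\delta$$
for all neighbors and all measurable $E$. Accuracy is measured in the model
$$y_i=x_i^\top\theta^*+\xi_i,\qquad \mathbb E x_i=0,\qquad \mathbb E x_ix_i^\top=\Sigma_x,\tag{1}$$
by the loss $\|\tilde\theta-\theta^*\|_{\Sigma_x}^2$, where $\|v\|_A^2=v^\top Av$. The algorithm knows a proxy $\Sigma\succ0$ and numbers $\kappa,R_0\ge1$ with
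$$\Sigma\preceq\Sigma_x\preceq\kappa\Sigma,\qquad\|\theta^*\|_{\Sigma_x}\le R_0.\tag{2}$$

**The cost of Gaussian noise.** Wang and Banerjee (2026) separate the ridge penalty from a curvature floor that controls sensitivity, and then add Gaussian noise. For bounded $\kappa,R_0$ and $p=n^\beta$, their Theorem 3.5 bounds the risk by
$$O\Big(\frac pn+\frac{p^3\log(1/\delta)}{n^2\varepsilon^2}\Big),\tag{3}$$
with related bounds for $p\ll n$ and $p/n\to\gamma$. Clipping residuals is known to save one factor of $p$. The factor $\log(1/\delta)$ is harder to remove, because Gaussian noise has unbounded privacy loss. The exponential mechanism has bounded loss, but no efficient sampler is known for its most accurate scores.

**Our contributions.** Theorem 3.3 gives an $(\varepsilon,\delta)$-DP estimator that runs in time $\mathrm{poly}(n,\kappa,R_0,1/\delta)$ on every input. It has error $\|\tilde\theta-\theta^*\|_{\Sigma_x}\le\alpha\le1$ with high probability once
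$$n\gtrsim\frac d{\alpha^2}+\frac d{\alpha\varepsilon},\qquad d\asymp p+\log(n\kappa R_0/\delta).$$
No logarithms are hidden, the constant does not depend on $\kappa$ or $R_0$, and the design may be any sub-Gaussian one. For $p\ge\log n$ and $1/\delta$ polynomial in $n$, this replaces (3) by the minimax rate in all three dimensional regimes (Theorem 4.1). To our knowledge, no polynomial-time estimator was known to attain this rate, even for $\Sigma_x=I$.

### 1.1. Related Work

The table lists sample sizes sufficient for error $\alpha$ with unknown covariance. The first four rows follow Table 1 of Anderson et al. (2025) and omit logarithmic factors. The last row assumes $p\ge\log n$ and $\kappa,R_0,1/\delta\le n^{O(1)}$.

| Estimator | Sample size | Polynomial time |
|---|---|---|
| Liu, Kong and Oh (2022) | $\frac p{\alpha^2}+\frac{p+\log(1/\delta)}{\alpha\varepsilon}$ | no |
| Liu et al. (2023) | $\frac p{\alpha^2}+\frac{\sqrt\kappa\,p\log(1/\delta)}{\alpha\varepsilon}$ | yes |
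| Brown et al. (2024) | $\frac p{\alpha^2}+\frac{p\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{p\log^2(1/\delta)}{\varepsilon^2}$ | yes |
| Anderson et al. (2025) | $\frac{p^2}{\alpha^2}+\frac p{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon$ | yes |
| This paper | $\frac p{\alpha^2}+\frac p{\alpha\varepsilon}$ | yes |

For example, take constant $\alpha$, $\varepsilon=p^{-1/2}$ and $\kappa=p$. The earlier efficient bounds are at least $p^2$, and ours is $O(p^{3/2})$.

In the proportional regime, Dwork, Tankala and Zhang (2024) compute the error of output and objective perturbation. Bombari et al. (2025) prove that $\gamma+\gamma^2/\mu^2$ is the optimal rate for well-conditioned designs under $\mu^2/2$-zero-concentrated DP. Converting this to $(\varepsilon,\delta)$-DP multiplies the privacy term by $\log(1/\delta)$. The lower bound that we match is due to Cai, Wang and Zhang (2021).

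Several of our ingredients come from earlier work.

- The exponential mechanism is due to McSherry and Talwar (2007). Hopkins, Kamath and Majid (2022) use it to select descent directions.
- Restricting it to a region validated by a private test appears in Brown et al. (2021) and Liu, Kong and Oh (2022), building on Dwork and Lei (2009).
- Our sampler is simulated tempering with regeneration (Geyer and Thompson, 1995), with level weights estimated in sequence as in Ge, Lee and Risteski (2018).
- Its analysis uses hitting probabilities and Dirichlet forms, as in the theory of metastability (Bovier and den Hollander, 2015).
- Local convexity of nonconvex empirical losses is studied by Mei, Bai and Montanari (2018). Sine-shaped scores go back to Andrews (1974).

**Roadmap.** Section 2 explains one step informally. Section 3 presents the sampler and the estimator. Section 4 treats tuning and optimality, and Section 5 lists limitations. All proofs are in Appendix A.

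## 2. An Appetizer: One Refinement Step

This section is motivation only. For a large constant $M$, define
$$\chi(t)=M\sin(t/M),\qquad\rho(t)=M^2\big(1-\cos(t/M)\big).$$
These are bounded approximations of $t$ and $t^2/2$.

Suppose a point $w$ within distance $R\le1$ of the least squares estimator $\hat\theta$ has been released. We update it to $w+Ru$, where $u$ is drawn with density proportional to $\exp G_{w,R}(u)$ and
$$G_{w,R}(u)=\frac b{nR}\sum_{i=1}^n\Big[\chi(y_i-x_i^\top w)\,\chi(x_i^\top u)-\rho\big(\sqrt R\,x_i^\top u\big)\Big].\tag{4}$$
With $t$ and $t^2/2$ in place of $\chi$ and $\rho$, the draw would be Gaussian with mean $(\hat\theta-w)/R$ and spread $\sqrt{p/b}$. So $b\asymp p$ halves the distance to $\hat\theta$. One record changes (4) by at most $4bM^2/(nR)$. Over $R=1,\frac12,\frac14,\dots$ these costs form a geometric series, and a budget $\varepsilon$ lasts until $R\asymp p/(n\varepsilon)$.

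The difficulty is the sampling. On typical data, (4) is concave on an unknown ellipsoid around the origin, which we call a well. It need not be concave elsewhere, and on atypical data there may be no well. We know of no efficient way to certify the concavity, and privacy must hold in either case. We therefore test a property of the Markov chain instead of a property of the score.

## 3. Annealed Private Regression

Running time counts arithmetic operations, evaluations of elementary functions, and exact draws from uniform and truncated Gaussian laws.

### 3.1. Private Sampling from a Well

Let $B\subset\mathbb R^p$ be a public ball. A *ladder* is a sequence of bounded measurable functions $F_0,\dots,F_J$ on $B$. The function $F_0$ is public, and the others depend on the data. We add a common constant to all of them so that $e^{F_0}$ is a probability density on $B$. The ladder has *sensitivity* $s$ if $|F_j^Z-F_j^{Z'}|\le s$ for all $j$ and all neighbors $Z,Z'$. Fix a public number $H\ge\max(p,J,1/s)$ that exceeds a large absolute constant.

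Given $j\le J$ and numbers $c_0=0,c_1,\dots,c_j$, let $m$ be the measure on $\{0,\dots,j\}\times B$ with density $m(i,u)=e^{F_i(u)-c_i}$. The *stage-$j$ chain* is the following Metropolis chain for $m$. From $(i,u)$ it proposes $(i-1,u)$, $(i+1,u)$ or $(i,u')$, each with probability $1/3$. Here $u'$ is uniform in the ball of radius $H^{-5}$ around $u$. Proposals outside the state space are rejected.

Let $\tau\ge0$ be the hitting time of level $0$. Put $\lambda=H^{-25}$ and $q=1/(1+\lambda)$, and define
$$h_j(x)=\mathbb E_x\,q^\tau,\qquad S_j=\int h_j(1-h_j)\,dm.$$
Let $\mu_j$ be the restriction of $h_j^2m$ to level $j$, viewed as a measure on $B$, and let $N_j=\mu_j(B)$.

A small $S_j$ means that $h_j$ is nearly an indicator function, so the part of the space reachable from level $0$ is sharply delimited. The next lemma shows that $S_j$ is stable, and that $h_j$ barely moves when $S_j$ is small.

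**Lemma 3.1.** *Let $(h,S)$ and $(h',S')$ be built from densities $m$ and $m'$ on the same state space, with $|m'/m-1|\le a\le1/2$. Then*
$$S'\le e^{9a}S,\qquad\int|h'^2-h^2|\,dm\le16aS.$$

---

**Algorithm 1** (Well sampler)

1. Set $c_1=0$. For $j=1,\dots,J$, simulate the stage-$j$ chain to obtain estimates $\hat N_j,\hat S_j\ge0$ of $N_j,S_j$ with accuracy $H^{-4}$. Then set $c_{j+1}=c_j+\log\max(\hat N_j,1/8)$.
2. Let $\hat S=\sum_j\hat S_j$. With probability $\hat S/(\hat S+H^{-2})$, return the failure symbol $\perp$.
3. Otherwise add to $\mu_J$ an atom of mass $1/H$ at $\perp$, normalize, and return a draw from this law.

---

Appendix A.2 explains how to implement steps 1 and 3.

Call the ladder *regular* at a data set if there are ellipsoids $K_1,\dots,K_J\subset B$, with semi-axes in $[1/H,H]$, satisfying the two conditions below. Set $K_{-1}=K_0=K_{J+1}=B$, and let $\pi_j$ be the probability law proportional to $e^{F_j}1_{K_j}$.

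- **(R1)** For $1\le j\le J$, the function $F_j$ is concave and $H$-Lipschitz on $K_j$, and $|F_j-F_{j-1}|\le1$ on $B$.
- **(R2)** For $0\le j\le J$, with probability at least $1-H^{-50}$, a draw $u\sim\pi_j$ lies in $K_{j-1}\cap K_{j+1}$ and the ball of radius $H^{-5}$ around $u$ lies in $K_j$.

Almost all of the mass of $e^{F_j}$ may lie outside $K_j$. This freedom is what keeps $\kappa$ and $R_0$ from multiplying $p$ in the sample size.

**Theorem 3.2.** *Suppose the ladder has sensitivity $s\le1/42$. For an absolute constant $C$:*

1. *On every data set, Algorithm 1 uses $H^{O(1)}$ operations, evaluations of the $F_j$, and draws from $e^{F_0}$.*
2. *It is $(42s,C/H)$-DP.*
3. *If the ladder is regular at the given data set, the output law is within total variation distance $C/H$ of $\pi_J$.*

### 3.2. The Estimator with Inaccurate Covariance

For accuracy we make the following assumption. Privacy needs no assumption on the data.

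**Assumption A.** The records are i.i.d. and satisfy (1) and (2). The noise $\xi_i$ is symmetric, has variance $1$, and is independent of $x_i$. For a known $L$, we have $\|\xi_i\|_{\psi_2}\le L$ and $\|v^\top x_i\|_{\psi_2}\le L\|v\|_{\Sigma_x}$ for all $v$.

Symmetry can always be arranged by taking differences of disjoint pairs of records and dividing by $\sqrt2$. This halves the sample size.

Let $C_1$ be a sufficiently large constant depending only on $L$. For a tuning parameter $\eta\in(0,1]$, set
$$H=C_1(n\kappa R_0/\delta)^6,\qquad d=p+\log H,\qquad b=2000d,\qquad M^2=C_1/\eta,$$
$$R_*=\frac\eta2\sqrt{\frac dn}+\frac{C_1^2\,d}{2\eta n\varepsilon}.$$
Let $B$ be the centered ball of radius $6R_0$. For a score $G$, its *ridge path* is
$$G^{(t)}(u)=tG(u)-(1-t)\frac{b\kappa}2\|u\|^2,\qquad0\le t\le1.$$
It starts at a public truncated Gaussian and ends at $G$. Besides (4), we use the scores
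$$G_\sigma(w)=-\frac bn\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^\top w}\sigma\Big),\qquad1\le\sigma\le R_0.$$
Each path below is turned into a ladder by taking $\lfloor H/2\rfloor$ equal steps in its parameter.

---

**Algorithm 2** (Annealed private regression)

1. Replace each $x_i$ by $\Sigma^{-1/2}x_i$.
2. Run Algorithm 1 once, on the ridge path of $G_{R_0}$ followed by the path $G_\sigma$ with $\sigma$ decreasing from $R_0$ to $1$. Call the output $w$.
3. For $R=1,\frac12,\frac14,\dots$, while $R\ge R_*$: run Algorithm 1 on the ridge path of $G_{w,R}$ to obtain $u$, and set $w\leftarrow w+Ru$.
4. Return $\tilde\theta=\Sigma^{-1/2}w$. If any call returns $\perp$, stop and return $0$ instead.

---

**Theorem 3.3.** *Let $\varepsilon,\delta,\eta\in(0,1]$ and $n\ge C_1^2d/(\eta\varepsilon)$. Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in time $H^{O(1)}$ on every data set. Under Assumption A, with probability at least $1-H^{-1/2}$, the output and the ordinary least squares estimator $\hat\theta$ satisfy*
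$$\|\tilde\theta-\hat\theta\|_{\Sigma_x}\le\eta\sqrt{\frac dn}+\frac{C_1^2\,d}{\eta n\varepsilon},\qquad\|\hat\theta-\theta^*\|_{\Sigma_x}\le C_1\sqrt{\frac dn}.$$

## 4. The Choice of $\eta$ and Optimality

A smaller $\eta$ clips less, which improves statistical efficiency and raises the sensitivity.

**Theorem 4.1.** *Suppose Assumption A holds with Gaussian $x_i$ and $\xi_i$. Let $\varepsilon\le1$, $p\ge\log n$, and $\kappa,R_0,1/\delta\le n^k$ for a fixed $k$. Then Algorithm 2 runs in time $n^{O(k+1)}$, and there is $C_k$ depending only on $k$ such that:*

1. *If $n\varepsilon\ge C_kp$, the choice $\eta=1$ gives*
$$\mathbb E\|\tilde\theta-\theta^*\|_{\Sigma_x}^2\le C_k\Big(\frac pn+\frac{p^2}{n^2\varepsilon^2}\Big).$$
2. *If $n\varepsilon^2/p\to\infty$, the choice $\eta=(p/(n\varepsilon^2))^{1/4}$ gives risk at most $(1+O(\eta))\,p/n$.*
3. *Suppose $R_0$ is bounded. Take $\eta=1$, and return $0$ when $n\varepsilon<C_kp$. Then the risk is $O(\min\{1,\ p/n+p^2/(n\varepsilon)^2\})$. In particular, it is $O(\min\{1,\gamma+\gamma^2/\varepsilon^2\})$ when $p/n\to\gamma\in(0,\infty)$.*

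These rates are optimal. The following lower bound is a version of the tracing argument of Cai, Wang and Zhang (2021). It is not new, and we include the short proof so that its hypotheses match ours.

**Proposition 4.2.** *Let $x_i\sim\mathcal N(0,I)$, $\xi_i\sim\mathcal N(0,1)$, $\varepsilon\le1$ and $\delta\le\sqrt p/(8n)$. For an absolute constant $c>0$, every $(\varepsilon,\delta)$-DP estimator satisfies*
$$\sup_{\|\theta^*\|\le1}\mathbb E\|\tilde\theta-\theta^*\|^2\ge c\min\Big\{1,\ \frac pn+\frac{p^2}{n^2\varepsilon^2}\Big\}.$$

## 5. Limitations

The degree of the polynomial is large, and we do not propose Algorithm 2 for practical use. Its running time is polynomial in $\kappa$, $R_0$ and $1/\delta$, not in their logarithms. The algorithms of Brown et al. (2024) and Anderson et al. (2025) do not have this restriction.

Some restriction on $\delta$ is to be expected. For $\delta=2^{-\Omega(n)}$, Anderson et al. (2025, Remark 1.5) give statistical-query evidence that efficient estimators with exponentially small failure probability need $n\gtrsim p^2$.

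We do not claim optimality for $p<\log n$, nor a sharp constant in the privacy term.

## A. Proofs of the Main Theorems

The constants $C,c$ may change from line to line. They are absolute in A.1 and A.2. In A.3 they depend only on $L$, and not on $C_1$.

### A.1. Proof of Lemma 3.1

Let $P$ be the transition kernel and let $O$ denote level $0$. Define the rescaled Dirichlet form
$$D(f,g)=\frac1{2\lambda}\iint(f(x)-f(y))(g(x)-g(y))\,m(dx)P(x,dy),$$
and write $D(f)=D(f,f)$.

Off $O$ we have $h=qPh$, that is, $(I-P)h=-\lambda h$. By reversibility,
$$D(h,f)+\int hf\,dm=0\quad\text{for every bounded $f$ vanishing on }O.\tag{5}$$
Since $h=1$ on $O$, we may take $f=1-h$, which gives $D(h)=S$. Applying (5) to $|f|$ and using $D(|f|)\le D(f)$ gives
$$\int h|f|\,dm\le\sqrt{S\,D(f)}.\tag{6}$$

Off the diagonal, $m(dx)P(x,dy)$ is $\min(m(x),m(y))$ times a fixed symmetric measure. Replacing $m$ by $m'$ multiplies it pointwise by a factor in $[1-a,1+a]$.

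Put $g=h'-h$, which vanishes on $O$, and $v^2=D(g)+\int g^2dm$. Using (5) for both chains, and then Cauchy–Schwarz and (6),
$$(1-a)v^2\le D'(g)+\int g^2dm'=(D-D')(h,g)+\int hg\,d(m-m')\le2a\sqrt S\,v.$$
Hence $v\le4a\sqrt S$. It follows that
$$S'=D'(h')\le(1+a)(\sqrt S+v)^2\le e^{9a}S.$$
By (6) again,
$$\int|h'^2-h^2|\,dm\le2\int h|g|\,dm+v^2\le8aS+16a^2S\le16aS.\qquad\square$$

### A.2. Proof of Theorem 3.2

**(i) Implementation and running time.** Start the stage-$j$ chain $(X_t)$ from $m|_O$, which is a probability measure. Let $\tau^+\ge1$ be its return time to $O$. By reversibility, for $y\notin O$,
$$\Pr(t<\tau^+,\,X_t\in dy)=m(dy)\Pr\nolimits_y(\tau=t).$$
Summing over $t$ and using the Markov property, we obtain, with $q^\infty=0$,
$$\mathbb E\sum_{1\le t<\tau^+}q^tf(X_t)=\int_{O^c}fh_j\,dm,\qquad\mathbb E\sum_{1\le t<\tau^+}q^{\tau^+}f(X_t)=\int_{O^c}fh_j^2\,dm.$$
Thus $S_j$ and $N_j$ are expectations of functions of one excursion, with values in $[0,1/\lambda]$.

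Simulate only $T=\lceil H^{26}\rceil$ steps, and treat $\tau^+>T$ as $\tau^+=\infty$. This changes those functions by at most $\sup_{t>T}(t+2/\lambda)q^t\le H^{-5}$. By Hoeffding's inequality, averaging $\lceil H^{60}\rceil$ excursions per stage makes all estimates accurate to $H^{-4}$ with probability at least $1-1/H$. Call such a run of step 1 *accurate*.

For step 3, repeat the following trial until it returns a value. Toss a fair coin.

- On heads, return $\perp$ with probability $1/(HT)$.
- On tails, simulate an excursion and choose $t$ uniformly from $\{1,\dots,T\}$. If $t<\tau^+\le T$ and $X_t$ is on level $J$, return its position with probability $q^{\tau^+}$.

Multiplied by $2T$, the measure of the value returned by one trial is the unnormalized measure of step 3, less a mass of at most $H^{-5}$. Stop after $\lceil2TH^2\rceil$ trials and return $\perp$. This implements step 3 to total variation error at most $1/H$.

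**(ii) Privacy.** Fix neighbors $Z,Z'$ and any accurate run of step 1 for each. Primes refer to $Z'$. It suffices to compare the two conditional output laws, because averaging over runs costs only $C/H$ more.

Let $S=\sum_jS_j$. At a further total variation cost of $2/H$ for each data set, we may use $S$ in place of $\hat S$ in step 2 and carry out step 3 exactly.

If both $S$ and $S'$ exceed $2^{-10}$, both outputs are $\perp$ except with probability $2^{10}H^{-2}$. So assume, by symmetry, that $S\le2^{-10}$.

Let $e_j=\max(s,\max_{i\le j}|c_i-c_i'|)$. We show by induction that $e_j\le2s$. We have $e_1=s$. If $e_j\le2s$, then $|\log(m'/m)|\le3s$ at stage $j$, so Lemma 3.1 applies in both directions with $a=4s$.

The map $t\mapsto\log\max(t,1/8)$ is $8$-Lipschitz. Therefore
$$\Big|c_{j+1}-\log\max\Big(\int h_j'(j,u)^2e^{F_j(u)}du,\ \frac{e^{c_j}}8\Big)\Big|\le8H^{-4}+512sS_j,$$
$$\Big|c'_{j+1}-\log\max\Big(\int h_j'(j,u)^2e^{F'_j(u)}du,\ \frac{e^{c'_j}}8\Big)\Big|\le8H^{-4}.$$
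The two logarithms differ by at most $e_j$. So $e_{j+1}\le e_j+512sS_j+16H^{-4}$. Summing gives $e_{j+1}\le s+s/2+16H^{-3}\le2s$, which completes the induction.

Lemma 3.1 now gives $e^{-36s}S\le S'\le e^{36s}S$. Consider the hybrid procedure that runs steps 2 and 3 for $Z$, but with $h_J'^2m$ in place of $h_J^2m$. The unnormalized measure in step 3 has mass at least $1/H$. So the total variation distance between the hybrid and the output for $Z$ is at most
$$\frac{H^{-2}}{S+H^{-2}}\cdot\frac{64sS_J}{1/H}\le\frac2H.$$

The hybrid is also within a factor $e^{42s}$ of the output for $Z'$ on every event. Indeed, the two probabilities in step 2 change by a factor of at most $e^{36s}$, and the normalized law in step 3 by a factor of at most $e^{6s}$. This proves the privacy inequality in both directions.

**(iii) Accuracy.** We use two published facts.

- *Isoperimetry* (Lovász and Simonovits, 1993). Let $\pi$ be a log-concave law on a convex body $K$, and let $E_1,E_2,E_3$ be a measurable partition of $K$. Then $\pi(E_3)\ge\frac{2\,\mathrm{dist}(E_1,E_2)}{\mathrm{diam}\,K}\min(\pi(E_1),\pi(E_2))$.
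- *Cheeger's inequality* (Lawler and Sokal, 1988). A reversible chain with conductance $\phi$ has Dirichlet form at least $(\phi^2/8)\operatorname{Var}f$.

*One level.* Fix $i\ge1$, and consider the Metropolis ball walk for $\pi_i$ with radius $r=H^{-5}$. The ellipsoid $K_i$ is a union of balls of radius $H^{-3}$. Hence, for each $u\in K_i$, it contains a fraction at least $1/2-C\sqrt pH^{-2}\ge0.4$ of the proposal ball around $u$.

If $\|u-u'\|\le r/(10p)$, the two proposal balls share a fraction at least $0.9$. Proposals inside $K_i$ are accepted with probability at least $1/2$, by (R1). So the transition laws from $u$ and $u'$ have common mass at least $0.15$.

Given $E\subset K_i$, let $E_1\subset E$ and $E_2\subset K_i\setminus E$ be the points that cross to the other side with probability less than $0.05$. Then $\mathrm{dist}(E_1,E_2)\ge r/(10p)$. The flow out of $E$ is at least $\pi_i(K_i\setminus(E_1\cup E_2))/40$.

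Either $E_1$ or $E_2$ misses half the mass of its side, or isoperimetry bounds this flow from below. In both cases the conductance is at least $cH^{-7}$. So the spectral gap is at least $cH^{-14}$.

*All levels.* Let $V_i=\int_{K_i}e^{F_i}$. Conditions (R1) and (R2) give $V_i/V_{i-1}\in[1/3,3]$. We prove by induction that
$$|c_i-\log V_{i-1}|\le1/2.\tag{7}$$
This holds for $i=1$. Suppose it holds for $i\le j$, and consider stage $j$. Put $K=\bigcup_{i\le j}\{i\}\times K_i$. Each level of $K$ has $m$-mass in $[1/5,5]$, and the densities of adjacent levels are within a constant factor of each other.

By (R2), the measure $\nu_i=\min(m(i,\cdot),m(i-1,\cdot))1_{K_i\cap K_{i-1}}$ therefore has mass at least $c$. It is bounded by $5\pi_i$ and by $5\pi_{i-1}$.

Let $f$ vanish on $O$, and write $f_i=f(i,\cdot)$ and $\bar f_i=\int f_i\,d\pi_i$. The spectral gap gives $\operatorname{Var}_{\pi_i}f_i\le CH^{14}\lambda D(f)$. Also,
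$$c(\bar f_i-\bar f_{i-1})^2\le3\int\big[(\bar f_i-f_i)^2+(f_i-f_{i-1})^2+(f_{i-1}-\bar f_{i-1})^2\big]d\nu_i\le CH^{14}\lambda D(f).$$
Since $\bar f_0=0$ and $j\le H$, we get $\int_Kf^2dm\le CH^{17}\lambda D(f)$. By Cauchy–Schwarz,
$$\int_K|f|\,dm\le CH^{-7/2}\sqrt{D(f)}.\tag{8}$$

Condition (R2) bounds the flow out of $K$, giving $D(1_K)\le m(K)H^{-50}/\lambda\le CH^{-24}$. The function $g=h_j-1_K$ vanishes on $O$. By (5) and (8),
$$D(g)+\int g^2dm=-D(1_K,g)-\int_Kg\,dm\le CH^{-7/2}\sqrt{D(g)}.$$
So the left side is at most $CH^{-7}$. Consequently,
$$S_j=D(h_j)\le CH^{-7},\qquad\int|h_j^2-1_K|\,dm\le2\int_K|g|\,dm+\int g^2dm\le CH^{-7}.\tag{9}$$
On an accurate run, $\hat N_j$ is within $2H^{-4}$ of $V_je^{-c_j}\ge1/5$. This proves (7) for $j+1$.

Finally, $\hat S\le2H^{-3}$, so step 2 returns $\perp$ with probability at most $2/H$. By (9), the law in step 3 is within $C/H$ of $\pi_J$. $\square$

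### A.3. Proof of Theorem 3.3

Work in the coordinates of step 1, and keep the names $\theta^*$ and $\hat\theta$ for the transformed vectors. The covariates have covariance $A$ with $I\preceq A\preceq\kappa I$, and the loss is $\|\cdot\|_A^2$. The vectors $\zeta_i=(A^{-1/2}x_i,\xi_i)\in\mathbb R^{p+1}$ are centered, isotropic and sub-Gaussian. Define
$$\Psi(\omega)=\frac1n\sum_i\big(1-\cos\langle\omega,\zeta_i\rangle\big)\zeta_i\zeta_i^\top,\qquad\Delta=\frac1{M^2}\sqrt{\frac dn}+\frac{M^2d}n.$$
The parameter choices imply
$$R_*\le1,\qquad M^{-2}+\sqrt{d/n}+\Delta/R_*\le4/C_1.\tag{10}$$

**Lemma A.1.** *With probability at least $1-Ce^{-d}$,*
$$\Big\|\frac1n\sum_i\zeta_i\zeta_i^\top-I\Big\|\le C\sqrt{\frac dn},\qquad\sup_{\|\omega\|\le10/M}\|\Psi(\omega)-\mathbb E\Psi(\omega)\|\le C\Delta.$$

*Proof.* The first bound is the sample covariance inequality for isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1), which applies since $p+1\le d\le n$.

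For the second, it suffices to bound the quadratic form at each $e$ in a $1/4$-net of the unit sphere, of size at most $9^d$. Put $W=\langle e,\zeta\rangle^2$. If $|X|\le2W$, Cauchy–Schwarz gives $\mathbb E|X|^k\le\|X\|_4^2C^{k-2}k!$ for $k\ge2$. Bernstein's inequality then gives, with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_iX_i-\mathbb EX\Big|\le C\Big(\|X\|_4\sqrt{t/n}+t/n\Big).\tag{11}$$

Let $r=10/M\le1$. For $0\le k\le k_*=\lceil2\log_2(n/d)\rceil$, take an $r2^{-k}$-net of the ball of radius $r$, of size at most $(3\cdot2^k)^d$. The net for $k=0$ is $\{0\}$, where $\Psi$ vanishes.

Since $|\cos s-\cos t|\le|s-t|(|s|+|t|)$, the increment of $(1-\cos\langle\omega,\zeta\rangle)W$ along a link between levels $k-1$ and $k$ has $L^4$ norm at most $Cr^22^{-k}$. Apply (11) with $t=Ckd$, and take a union bound over links, levels and $e$. On the finest net, the deviation is at most
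$$C\big(r^2\sqrt{d/n}+k_*^2d/n\big).$$

Every $\omega$ differs from a point of that net by some $v$ with $\|v\|\le(d/n)^2$. The expectation changes by at most $C\|v\|$. The empirical average changes by at most
$$\frac nd\cdot\frac1n\sum_i|\langle v,\zeta_i\rangle|+\frac2n\sum_iW_i1\{W_i>n/d\}.$$
The first term is at most $Cd/n$ by the covariance bound. So is the second, by (11) with $t=Cd$ and a union bound over $e$, because $\|W1\{W>n/d\}\|_4\le Cd/n$.

Finally, $k_*^2d/n\le C(d/n)^{3/4}\le C\Delta$. $\square$

**Lemma A.2.** *Let $\sigma\ge1$ and $K=\{u:\|u-z\|_A\le5\sigma\}\subset B$. Suppose that $0.9bA\preceq-\sigma^2\nabla^2G\preceq1.1bA$ on $K$. Suppose also that some $u^\circ$ satisfies $\|u^\circ-z\|_A\le\sigma$ and $\|\nabla G(u^\circ)\|_{A^{-1}}\le0.1b/\sigma$. Let $\pi^{(t)}\propto e^{G^{(t)}}1_K$.*

- *(a) We have $\pi^{(1)}(\|u-u^\circ\|_A>0.4\sigma)\le H^{-50}$.*
- *(b) If also $\|u^\circ\|_A\le\sigma$, then $\pi^{(t)}(\|u-z\|_A>4\sigma)\le H^{-50}$ for all $t\in[0,1]$. For $t=0$, this remains true with $B$ in place of $K$.*

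*Proof.* Since $\kappa I\succeq A$, we have $-\nabla^2G^{(t)}\succeq0.9b\sigma^{-2}A$ on $K$. Let $u_t$ maximize $G^{(t)}$ on $K$. Then $G^{(t)}(u)+0.45b\sigma^{-2}\|u-u_t\|_A^2$ is nonincreasing along every ray from $u_t$ within $K$.

So, under $\pi^{(t)}$, the distance $\|u-u_t\|_A$ is stochastically dominated by $\sigma\|\mathcal N(0,I_p)\|/\sqrt{0.9b}$. Except with probability $H^{-50}$, it is at most
$$\sigma\big(\sqrt p+10\sqrt{\log H}\big)/\sqrt{0.9b}\le\sigma/4.$$
For $t=0$, the same argument works on $B$.

Strong concavity gives $\|u_1-u^\circ\|_A\le\sigma/9$, which proves (a). It also shows that $u_1$ is interior, so $\nabla G(u_1)=0$.

In (b), we have $\|z\|_A\le2\sigma$, so $0\in K$ and $u_0=0$. For $t>0$, comparing $u_t$ with $0$ gives $G(u_t)\ge G(0)$. Hence $0.9\|u_t-u_1\|_A^2\le1.1\|u_1\|_A^2$. Both $\|u_1\|_A$ and $\|u_1-z\|_A$ are at most $10\sigma/9$, so $\|u_t-z\|_A\le3\sigma$. $\square$

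*Proof of Theorem 3.3.*

**(i) Privacy and running time.** The ladder in step 2 has sensitivity $2bM^2/n$. For any value of $w$, the ladder at radius $R$ has sensitivity $4bM^2/(nR)$. These sum to at most $10bM^2/(nR_*)$.

Since $R_*\ge C_1M^2d/(2n\varepsilon)$, the sum is at most $\varepsilon/42$ for large $C_1$. In particular, $bM^2/R_*\le n$. There are $O(\log n)$ calls. Theorem 3.2 and basic adaptive composition give $(\varepsilon,C\log n/H)$-DP, and $C\log n/H\le\delta$. The running time follows from Theorem 3.2.

**(ii) The good event.** From now on assume the event of Lemma A.1. Its first bound gives $\|\hat\theta-\theta^*\|_A\le C\sqrt{d/n}$. Also $\|\mathbb E\Psi(\omega)\|\le C\|\omega\|^2$. By (10), for large $C_1$,
$$\Big\|\frac1n\sum_i\cos\langle\omega,\zeta_i\rangle\,\zeta_i\zeta_i^\top-I\Big\|\le0.01\qquad\text{whenever }\|\omega\|\le10/M.\tag{12}$$
The residuals at $w$ are $\langle\omega_w,\zeta_i\rangle$, where $\omega_w=(A^{1/2}(\theta^*-w),1)$. We will also use
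$$\rho'(t)=\chi(t)=t\int_0^1\cos(st/M)\,ds.\tag{13}$$

**(iii) Step 2 of Algorithm 2.** Let $K_\sigma=\{w:\|w-\theta^*\|_A\le5\sigma\}\subset B$. On this set $\|\omega_w\|\le6\sigma$, so (12) gives
$$0.99bA\preceq-\sigma^2\nabla^2G_\sigma\preceq1.01bA.$$
By (13) and the off-diagonal block of (12),
$$\|\nabla G_\sigma(\theta^*)\|_{A^{-1}}=\frac b\sigma\Big\|\frac1n\sum_i\chi(\xi_i/\sigma)A^{-1/2}x_i\Big\|\le\frac{0.01b}{\sigma^2}.$$
So Lemma A.2 applies with $z=u^\circ=\theta^*$. Part (b) applies when $\sigma=R_0$.

Use the well $K_{R_0}$ along the ridge path, and the well $K_\sigma$ at the level $G_\sigma$. Their semi-axes lie in $[5/\sqrt\kappa,5R_0]$. Consecutive values of $\sigma$ differ by less than $0.1$, and a Euclidean step of length $H^{-5}$ has $A$-length less than $1$. Hence Lemma A.2 gives (R2).

For (R1), each level is concave on its well, with Euclidean gradient at most $Cb\kappa R_0\le H$ there. On $B$,
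$$|\partial_tG^{(t)}|\le Cn\kappa R_0^2,\qquad|\partial_\sigma G_\sigma(w)|\le\frac{bM}n\sum_i|\langle\omega_w,\zeta_i\rangle|\le Cn\sqrt\kappa R_0.$$
So consecutive levels differ by at most $1$, and the ladder is regular.

By Theorem 3.2 and Lemma A.2(a), except with probability $C/H$, the output satisfies $\|w-\theta^*\|_A\le0.4$. Therefore $\|w-\hat\theta\|_A\le1$.

**(iv) Step 3 of Algorithm 2.** Fix any $w$ and $R\in[R_*,1]$ with $\|w-\hat\theta\|_A\le R$. Lemma A.1 is uniform, so it does not matter that $w$ was computed from the data. Expectations below treat $w$ and $u$ as fixed.

Write $G=G_{w,R}$, $r_i=y_i-x_i^\top w$, $v=\theta^*-w$, $u^\circ=(\hat\theta-w)/R$ and $K=\{\|u\|_A\le5\}$. Then
$$\|u^\circ\|_A\le1,\qquad\|\omega_w\|\le3,\qquad M^{-2}\|v\|_A+\Delta\le C(M^{-2}R+\Delta)\le CR/C_1.\tag{14}$$

*Hessian.* Differentiating (4) twice,
$$-\nabla^2G(u)=\frac bn\sum_i\cos\Big(\frac{\sqrt R\,x_i^\top u}M\Big)x_ix_i^\top+\frac bR\cdot\frac1n\sum_i\sin\Big(\frac{r_i}M\Big)\sin\Big(\frac{x_i^\top u}M\Big)x_ix_i^\top.$$
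For $u\in K$, the first term lies between $0.99bA$ and $1.01bA$, by (12).

After conjugation by $A^{-1/2}$, the average in the second term is a block of $\frac12(\Psi(\omega_+)-\Psi(\omega_-))$. Here $\omega_\pm=(\omega_w\pm(A^{1/2}u,0))/M$ has norm at most $8/M$. So this matrix is within $C\Delta$ of its expectation.

Symmetry of the noise gives
$$\mathbb E[\sin(r_i/M)\mid x_i]=\mathbb E[\cos(\xi_i/M)]\,\sin(x_i^\top v/M).$$
So that expectation has norm at most $CM^{-2}\|v\|_A$. By (14),
$$0.98bA\preceq-\nabla^2G\preceq1.02bA\quad\text{on }K.\tag{15}$$

*Gradient.* We have $\nabla G(0)=\frac b{nR}\sum_i\chi(r_i)x_i$. With $\hat A=\frac1n\sum_ix_ix_i^\top$, the normal equations give $\frac1n\sum_ir_ix_i=R\hat Au^\circ$.

By (13), the vector $\frac1n\sum_i(r_i-\chi(r_i))A^{-1/2}x_i$ is a block of $\int_0^1\Psi(s\omega_w/M)\omega_w\,ds$. It is therefore within $C\Delta$ of its expectation. That expectation vanishes at $v=0$. Its derivative in $A^{1/2}v$ is a block of $\mathbb E\Psi(\omega_w/M)$, so the expectation has norm at most $CM^{-2}\|v\|_A$.

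By (12) and (14), $\|\nabla G(0)-bAu^\circ\|_{A^{-1}}\le0.02b$. Integrating (15) from $0$ to $u^\circ$ gives $\|\nabla G(u^\circ)\|_{A^{-1}}\le0.04b$.

*Conclusion.* Both parts of Lemma A.2 apply with $\sigma=1$ and $z=0$. The bounds checked for the ridge path in (iii) hold here too, since $|G|\le3bM^2/R\le3n$. So the ladder is regular, with the well $K$ at every level. Except with probability $C/H$,
$$\|w+Ru-\hat\theta\|_A=R\|u-u^\circ\|_A\le R/2.$$
By induction, the final distance to $\hat\theta$ is less than $R_*$. The total failure probability is at most $Ce^{-d}+C\log n/H\le H^{-1/2}$. $\square$

### A.4. Proof of Theorem 4.1

Under the hypotheses, $d=O_k(p)$. The final $w$ always has Euclidean norm at most $18R_0$, so the loss is always at most $C\kappa R_0^2$. The failure event of Theorem 3.3 thus contributes at most $C\kappa R_0^2H^{-1/2}\le Cn^{-3}$ to the risk.

For a Gaussian design, the mean of the inverse Wishart law gives $\mathbb E\|\hat\theta-\theta^*\|_{\Sigma_x}^2=p/(n-p-1)$. By Minkowski's inequality,
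$$\big(\mathbb E\|\tilde\theta-\theta^*\|_{\Sigma_x}^2\big)^{1/2}\le\sqrt{\frac p{n-p-1}}+O_k\Big(\eta\sqrt{\frac pn}+\frac p{\eta n\varepsilon}\Big).$$
Taking $\eta=1$ proves part 1.

In part 2, $p/(\eta n\varepsilon)=\eta\sqrt{p/n}\to0$, so the sample size condition of Theorem 3.3 holds for large $n$. Also $p/n\le\eta^4$, and the claim follows from the display.

Part 3 follows from part 1, since the zero estimator has loss at most $R_0^2$. $\square$

### A.5. Proof of Proposition 4.2

Projecting if necessary, assume $\|\tilde\theta\|\le1$. Draw the coordinates of $\theta^*$ independently from the density $\sqrt p\cos^2(\pi\sqrt p\,t/2)$ on $|t|\le p^{-1/2}$. This prior is supported in the unit ball, and its score $V$ satisfies $\mathbb E\|V\|^2=\pi^2p^2$. Let $\mathcal R$ be the Bayes risk of $\tilde\theta$. Integration by parts in $\theta^*$ gives
$$p=\mathbb E\langle\tilde\theta-\theta^*,V\rangle+\sum_i\mathbb E\big[\xi_i\langle x_i,\tilde\theta-\theta^*\rangle\big].$$
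By Cauchy–Schwarz, the first term is at most $\pi p\sqrt{\mathcal R}$, and the sum is at most $\sqrt{np\mathcal R}$.

For a second bound on the sum, let $\tilde\theta'$ be the output when record $i$ is replaced by an independent copy. Given $\theta^*$, it is independent of $(x_i,\xi_i)$. So $\xi_i\langle x_i,\tilde\theta'-\theta^*\rangle$ has mean zero and first absolute moment at most $\sqrt{\mathcal R}$.

Condition on both data sets and apply privacy to this statistic, which is bounded by $2|\xi_i|\|x_i\|$. This gives
$$\mathbb E\big[\xi_i\langle x_i,\tilde\theta-\theta^*\rangle\big]\le(e^\varepsilon-1)\sqrt{\mathcal R}+4\delta\sqrt p.$$
Since $4n\delta\sqrt p\le p/2$, we obtain
$$p/2\le\sqrt{\mathcal R}\,\big(\pi p+\min(\sqrt{np},\,2n\varepsilon)\big),$$
which proves the claim. $\square$
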